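# Optimal inapproximability of solution recovery for hidden convex quadratic optimization under annulus constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $m$ quadratic forms over an annulus when the joint range of the forms is convex. The optimal value is then that of a convex program in hidden variables, and it remains to recover a solution in the original variables. We prove that this last step can be as hard to approximate as possible. For every $\epsilon>0$, it is NP-hard to tell whether a joint numerical range is the whole unit ball of an explicit norm or lies in the outer $\epsilon$-shell of that ball. Hence, even when the range is known to be the ball, no polynomial-time algorithm finds a vector whose image has depth $\epsilon$, unless P = NP. This is sharp, because boundary points have closed-form preimages. It follows that hidden convex root-difference minimization with many roots has no fully polynomial-time approximation scheme unless P = NP. Under the Exponential Time Hypothesis, recovery is superpolynomial even when the range is the Euclidean ball.

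## 1 Introduction

We consider the following problem with many quadratic forms:
$$
{\rm (MQ)}\qquad \min_{x\in\mathbb R^n}\ f\big(x^Tx,\,Q(x)\big)\quad{\rm s.t.}\quad \alpha\le x^Tx\le\beta,
$$
where $0<\alpha<\beta$, $f$ is convex, and $Q(x)=(x^TA_1x,\dots,x^TA_mx)$ with symmetric $A_i$. An elliptic annulus reduces to this form by a linear change of variables. The joint numerical range is
$$
W=\{Q(x):\ x^Tx=1\}\subset\mathbb R^m .
$$
We are interested in instances with the following property.

**Assumption 1 (hidden convexity).** The set $W$ is convex.

Under Assumption 1, for every $X\succeq0$ there is an $x$ with $x^Tx={\rm tr}\,X$ and $x^TA_ix={\rm tr}\,A_iX$ for all $i$. So the semidefinite relaxation is exact for every objective and every system of constraints written in these forms.

Our starting point is the work of Yang and Xia [20] on
$$
{\rm (QR)}\qquad \min\ x^TAx-\sqrt{x^TBx}\quad{\rm s.t.}\quad\alpha\le x^TCx\le\beta .
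$$
There $m=2$, and Assumption 1 holds for $n\ge3$ by Brickman's theorem [5]. They solve the hidden convex problem by the Frank-Wolfe method, single out the recovery of $x$ as the expensive step, and propose to avoid it by returning a solution of the Frank-Wolfe subproblem. This raises a general question. *Does hidden convexity allow an approximate solution to be recovered efficiently?*

For a few forms, recovery is tractable. Convexity for two and three forms is studied in [5, 14, 17], and rank-one decomposition gives recovery procedures [21]. For any fixed $m$, quadratic systems can be handled in polynomial time [3, 12].

Much less is known when $m$ grows. Topological conditions for hidden convexity are given in [7, 13], and numerical tests based on the boundary of the range are given in [9]. Barvinok and Rudelson [4] give a condition under which a quadratic system is solvable, and leave open whether a solution can then be found efficiently.

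Two negative results are close to ours. Ramana and Goldman [18] proved that recognizing convexity of the image of a quadratic map is NP-hard. It is also folklore that a solution can be hard to find when a relaxation happens to be exact for one right-hand side, as in the partition problem. The ranges in that example are not convex. To our knowledge, no hardness of approximate recovery was known under Assumption 1. Our contributions are as follows.

1. We construct quadratic maps whose range contains the unit sphere of an explicit norm and lies in its unit ball, and we determine exactly when the range is the whole ball (Theorem 1). Every homogeneous quadratic system with a nonzero solution becomes a recovery problem for such a ball (Corollary 1).

2. Our main result is that **it is NP-hard to distinguish the whole ball from an arbitrarily thin outer shell** (Theorem 3). Thus hidden convexity can guarantee a preimage for every point of the ball while no efficient method gets measurably inside its boundary (Corollary 2).

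3. We transfer this to root-difference minimization with many roots (Theorem 4). We also prove a quasi-polynomial lower bound when $W$ is the Euclidean ball and the extreme eigenvalue is simple in all directions but one (Theorem 5).

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is a coordinate vector, and $[a]=\{1,\dots,a\}$. For $w=(w_1,\dots,w_N)\in(\mathbb R^d)^N$, put
$$
\|w\|_K=\sum_{j=1}^N\|w_j\|,\qquad K=\{w:\|w\|_K\le1\}.
$$
For a square matrix $D$, the matrix $\widehat D=\begin{pmatrix}0&D\\-D^T&0\end{pmatrix}$ is skew-symmetric and has the same set of singular values as $D$. Algorithms have rational input and output.

Section 2 isolates the recovery step. Section 3 gives the construction, and Section 4 proves the main theorem. Sections 5 and 6 treat root-difference objectives and the Euclidean ball. Section 7 concludes.

## 2 The convex reformulation and the recovery step

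In this section, we explain why a recovery step is needed even for two forms.

With hidden variables $s=x^Tx$ and $w=Q(x)$, problem (MQ) becomes
$$
{\rm (HP)}\qquad\min\ f(s,w)\quad{\rm s.t.}\quad(s,w)\in\Omega=\{(s,w):\alpha\le s\le\beta,\ w\in sW\}.
$$
The set $\Omega$ is the intersection of a slab with the cone generated by $\{1\}\times W$, so it is convex under Assumption 1. Minimizing a linear function over $\Omega$ is an eigenvalue problem. *Recovery* is the task of finding an $x$ whose image is close to a given point of $\Omega$.

Theorems 8 and 9 of [20] assert that the solution $\hat x_k$ of the $k$-th Frank-Wolfe subproblem is an $O(1/\sqrt k)$-approximate solution of (QR). This fails in general.

**Example 1.** Take $A={\rm diag}(1,2,3)$, $B=C=I$, $\alpha=1/16$ and $\beta=9/16$. Every matrix $A-\omega B$ has simple eigenvalues, as required in [20]. The optimal value is $-1/4$, attained at $e_1/2$.

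The $k$-th subproblem minimizes $x^T\big(A-\frac1{2\sqrt{t_k}}I\big)x$ over the annulus, and the update is $t_{k+1}=(1-\gamma_k)t_k+\gamma_k\hat x_k^T\hat x_k$. If $t_k\ne1/4$, then $\hat x_k$ is $\pm e_1/4$ or $\pm3e_1/4$, and its objective value is $-3/16$. With $\gamma_k=2/(k+2)$ and an irrational $t_1$, every $t_k$ is irrational. The error is therefore $1/16$ for all $k$.

The cause is a sign in the proof of Theorem 8 of [20]: the term $(\sqrt t-\sqrt{t^*})^2/(2\sqrt{t^*})$ must be added rather than subtracted. For (QR), one can restore a polynomial-time recovery step [21]. We will show that no such repair exists for many forms unless P = NP.

## 3 Quadratic maps with a prescribed hidden set

In this section, we build maps whose convex hull is known in advance and whose interior encodes a system of equations. Each block modifies the classical Hopf construction of quadratic maps between spheres; see [22].

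**Definition 1.** Let $P_1,\dots,P_N$ be matrices with $r$ columns. Let $J_1(z),\dots,J_N(z)$ be skew-symmetric matrices of order $d-1\ge1$ that depend linearly on $z\in\mathbb R^r$. These data are *admissible* if
$$
\sum_{j=1}^NP_j^TP_j\preceq I_r,\qquad \|J_j(z)\|\le\|P_jz\|\quad\text{for all }j,z .
$$
The *associated map* has variables $x=(z,t_1,y_1,\dots,t_N,y_N)$, with $t_j\in\mathbb R$ and $y_j\in\mathbb R^{d-1}$. It is $Q=(Q_1,\dots,Q_N)$, where
$$
Q_j(x)=\Big(t_j^2+\|P_jz\|^2-\|y_j\|^2,\ \ 2t_jy_j+2J_j(z)y_j\Big)\in\mathbb R^d .
$$

This gives $m=Nd$ quadratic forms in $n=m+r$ variables. We write
$$
c_j(x)=t_j^2+\|P_jz\|^2+\|y_j\|^2 .
$$
Then $\sum_jc_j(x)\le x^Tx$, with equality if $z=0$ or $\sum_jP_j^TP_j=I_r$.

**Lemma 1.** *For admissible data,*
$$
c_j(x)^2-\|Q_j(x)\|^2=4\big(\|P_jz\|^2\|y_j\|^2-\|J_j(z)y_j\|^2\big)\ge0. \tag{1}
$$
*Moreover, $\partial K\subseteq W\subseteq K$, and every point of $\partial K$ has a closed-form unit preimage.*

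*Proof.* Skew-symmetry gives $y_j^TJ_j(z)y_j=0$. Hence
$$
\|Q_j(x)\|^2=\big(t_j^2+\|P_jz\|^2-\|y_j\|^2\big)^2+4t_j^2\|y_j\|^2+4\|J_j(z)y_j\|^2, \tag{2}
$$
and (1) follows. Thus $\|Q(x)\|_K\le\sum_jc_j(x)\le x^Tx$, so $W\subseteq K$.

Let $w\in\partial K$, and write $w_j=(a_j,b_j)\in\mathbb R\times\mathbb R^{d-1}$. Set $z=0$ and $t_j=\sqrt{(\|w_j\|+a_j)/2}$. If $t_j>0$, take $y_j=b_j/(2t_j)$. Otherwise $b_j=0$ and $a_j\le0$, and we take $y_j=\sqrt{-a_j}\,e_1$. In both cases $Q_j(x)=w_j$ and $c_j(x)=\|w_j\|$, so $x^Tx=1$. ∎

**Theorem 1 (Convexity criterion).** *For admissible data, the following statements are equivalent:*

*(a) $W$ is convex;*

*(b) $W=K$;*

*(c) $0\in W$;*

*(d) there is $z\ne0$ such that all of $J_1(z),\dots,J_N(z)$ are singular.*

*The $z$-part of any nonzero solution of $Q(x)=0$ satisfies (d).*

*Proof.* Lemma 1 gives (a)$\Leftrightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

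(c)$\Rightarrow$(d). Suppose $Q(x)=0$ with $x\neq0$. By (2), for every $j$,
$$
\|y_j\|^2=t_j^2+\|P_jz\|^2,\qquad t_jy_j=0,\qquad J_j(z)y_j=0 .
$$
The first two equations force $t_j=0$ and $\|y_j\|=\|P_jz\|$. Hence $z\ne0$, since otherwise $x=0$. If $y_j\ne0$, then $J_j(z)$ is singular. If $y_j=0$, then $P_jz=0$, and admissibility gives $J_j(z)=0$.

(d)$\Rightarrow$(b). Let $z^*$ be a unit vector as in (d), and put $S_j=J_j(z^*)$. Consider points $w=(a_j,b_j)_{j\le N}$ such that $\|w\|_K<1$ and each $b_j$ has a nonzero orthogonal projection $b_j^0$ onto $\ker S_j$. Every kernel is nontrivial, so these points are dense in $K$. Since $W$ is closed, it suffices to attain them.

For $\tau\in[0,1]$ and $t>0$, the matrix $tI+\tau S_j$ is invertible. Define
$$
y_j(t,\tau)=\tfrac12(tI+\tau S_j)^{-1}b_j .
$$
Its squared norm is $\frac14b_j^T(t^2I+\tau^2S_j^TS_j)^{-1}b_j$. This decreases in $t$ and lies between $\|b_j^0\|^2/(4t^2)$ and $\|b_j\|^2/(4t^2)$. Therefore the function
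$$
t\mapsto t^2+\tau^2\|P_jz^*\|^2-\|y_j(t,\tau)\|^2
$$
has positive derivative and maps $(0,\infty)$ onto $\mathbb R$. It takes the value $a_j$ at a unique point $t_j(\tau)$, which is continuous in $\tau$ by the implicit function theorem.

Let $x(\tau)$ have components $z=\tau z^*$, $t_j(\tau)$ and $y_j(t_j(\tau),\tau)$. Then $Q(x(\tau))=w$ along the whole path. By (1), $\|x(0)\|^2=\|w\|_K<1$. Also $\|x(1)\|\ge\|z^*\|=1$. Some point of the path is therefore a unit vector. ∎

**Corollary 1 (Universality).** *Given rational symmetric matrices $G_1,\dots,G_p$ of order $r$, one can construct in polynomial time an associated map with the following properties. The equality $W=K$ holds if and only if the system $z^TG_lz=0$, $l\in[p]$, has a nonzero solution. The $z$-part of every unit preimage of $0$ is such a solution.*

*Proof.* For $j=(l,i)\in[p]\times[r]$, let
$$
D_j(z)=\begin{pmatrix}z_iI_r&G_lz\\ z^T&0\end{pmatrix},\qquad \det D_j(z)=-z_i^{r-1}\,z^TG_lz .
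$$
A nonzero $z$ makes all $D_j(z)$ singular exactly when it solves the system. Take $N=pr$, $P_j=I_r/N$ and $J_j=\mu\widehat D_j$, with a rational $\mu>0$ small enough for admissibility. Now apply Theorem 1. ∎

So recovery can be hard even in a family whose convexity is a theorem. For a rational matrix $R$ with entries in $[1,2]$, consider the system
$$
u_iv_i=0,\qquad v_i^2+\sum_lR_{il}u_l^2=\tau^2\quad\text{for all }i,\qquad 2\|u\|^2=\tau^2+\rho^2 .
$$
Every nonzero solution has $u\neq0$, and the resulting vectors $(u_i^2/\|u\|^2)_i$ are exactly the symmetric equilibria of the game $(R,R^T)$. By Nash's theorem, $W=K$ for every $R$. Yet any unit preimage of $0$ yields a symmetric equilibrium, whose computation is PPAD-hard by [8] and the standard symmetrization of games.

## 4 Optimal inapproximability of solution recovery

In this section, we turn the criterion of Theorem 1 into a gap of the largest possible size.

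A *Label Cover* instance consists of a bipartite graph $(U,V,E)$ and a map $\pi_{uv}:[a]\to[b]$ for each edge. A labeling $\lambda$ assigns elements of $[a]$ to $U$ and elements of $[b]$ to $V$. It satisfies the edge $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the standard consequence of the PCP theorem and parallel repetition, applied to Feige's regular form of 3SAT.

**Theorem 2 ([2, 10, 19]).** *For every $\zeta>0$, there are constants $a,b,\Delta$ for which the following is NP-hard. Given a Label Cover instance on a biregular graph in which the vertices of $U$ have degree $\Delta$, distinguish value $1$ from value at most $\zeta$.*

Fix such an instance and a constant integer $\ell\ge1$. The vector $z=(z_v)_{v\in V}$ has one component $z_v\in\mathbb R^b$ for each $v\in V$. For $j=(u_1,\dots,u_\ell)\in U^\ell$ and $\sigma\in[a]^\ell$, define
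$$
R_jz=(z_v)_{i\in[\ell],\,v\sim u_i},\qquad g_{j,\sigma}=\big(e_{\pi_{u_iv}(\sigma_i)}\big)_{i\in[\ell],\,v\sim u_i}.
$$
A vertex $v$ is listed once for each $i$ with $v\sim u_i$. Both vectors lie in $\mathbb R^p$ with $p=\ell\Delta b$, and $\|g_{j,\sigma}\|^2=\ell\Delta$. By biregularity,
$$
\sum_{j\in U^\ell}R_j^TR_j=\kappa I,\qquad\text{where }\kappa=\ell\Delta|U|^\ell/|V|\text{ is an integer}.
$$
From now on, list each tuple $\kappa$ times, so that $N=\kappa|U|^\ell$, and put $P_j=R_j/\kappa$. Then $\sum_{j=1}^NP_j^TP_j=I$. Let
$$
\theta_j(z)=\max_{\sigma}\frac{(g_{j,\sigma}^TP_jz)^2}{\ell\Delta}.
$$

Testing a vector against superpositions of locally consistent labels is in the spirit of proof systems with unentangled quantum provers [11]. In the next lemma, averaging over $\ell$ independent vertices prevents $z$ from gaining by concentrating on a few vertices.

**Lemma 2.** *If the instance has value at most $\zeta$, then for all $z$,*
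$$
\sum_{j=1}^N\theta_j(z)\le\Big(\zeta+\frac1\ell\Big)\|z\|^2 .
$$

*Proof.* By homogeneity, assume $\|z\|^2=|V|$, so that $\mathbb E_v\|z_v\|^2=1$. Expectations over vertices and edges are uniform. Put
$$
h(u)=\max_{\sigma\in[a]}\ \mathbb E_{v\sim u}\big|z_v(\pi_{uv}(\sigma))\big| ,
$$
and let $\lambda(u)$ attain the maximum. Jensen's inequality and biregularity give $\mathbb Eh^2\le1$.

Give $v$ the random label $i$ with probability $\eta_v(i)=z_v(i)^2/\|z_v\|^2$, using any distribution if $z_v=0$. The expected fraction of satisfied edges is $\mathbb E_{uv}\,\eta_v(\pi_{uv}(\lambda(u)))$, which is at most $\zeta$. By the Cauchy-Schwarz inequality,
$$
\mathbb Eh=\mathbb E_{uv}\Big[\|z_v\|\sqrt{\eta_v(\pi_{uv}(\lambda(u)))}\Big]\le\sqrt\zeta .
$$

Finally, $|g_{j,\sigma}^TR_jz|\le\Delta\sum_ih(u_i)$ for every $\sigma$. Since $N\ell\Delta/\kappa^2=|V|$ and the $u_i$ are independent,
$$
\sum_{j=1}^N\theta_j(z)\le|V|\,\mathbb E\Big(\frac1\ell\sum_{i=1}^\ell h(u_i)\Big)^2\le|V|\Big((\mathbb Eh)^2+\frac{\mathbb Eh^2}\ell\Big)\le|V|\Big(\zeta+\frac1\ell\Big).\qquad∎
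$$

We also need anticommuting matrices. Briët, Regev and Saket [6] combined these with Label Cover for the noncommutative Grothendieck problem. Put
$$
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
\Gamma(\xi)=\sum_{i=1}^p\xi_i\,Z^{\otimes(i-1)}\otimes Y\otimes I_2^{\otimes(p-i)} . \tag{3}
$$
The tensor products are skew-symmetric, orthogonal and pairwise anticommuting. Hence $\Gamma(\xi)$ is skew-symmetric and $\|\Gamma(\xi)y\|=\|\xi\|\,\|y\|$.

**Theorem 3 (Ball or thin shell).** *For every $\epsilon\in(0,1)$, there is a constant $d$ for which the following is NP-hard. Given rational symmetric matrices $A_1,\dots,A_{Nd}$ with $\partial K\subseteq W\subseteq K$, distinguish between*

*(i) $W=K$;*

*(ii) $W\subseteq\{w:\ 1-\epsilon<\|w\|_K\le1\}$.*

*Proof.* Take $\zeta=\epsilon/10$ and $\ell=\lceil10/\epsilon\rceil$. Let $\Pi_{j,\sigma}=I-g_{j,\sigma}g_{j,\sigma}^T/(\ell\Delta)$ be the orthogonal projector onto $g_{j,\sigma}^\perp$. Define the block-diagonal matrices
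$$
J_j(z)=\bigoplus_{\sigma\in[a]^\ell}\Gamma(\Pi_{j,\sigma}P_jz).
$$
The singular values of $J_j(z)$ are the numbers $\|\Pi_{j,\sigma}P_jz\|$, so the data are admissible. The block size $d=1+a^\ell2^p$ depends only on $\epsilon$. The associated map is rational and can be written down in polynomial time. Lemma 1 gives $\partial K\subseteq W\subseteq K$.

Suppose that a labeling $\lambda$ satisfies all edges. Set $z_v=e_{\lambda(v)}$. For $j=(u_1,\dots,u_\ell)$ and $\sigma=(\lambda(u_1),\dots,\lambda(u_\ell))$, we have $R_jz=g_{j,\sigma}$. Thus every $J_j(z)$ has a zero diagonal block, and Theorem 1 gives (i).

Suppose instead that the value is at most $\zeta$. The smallest squared singular value of $J_j(z)$ is $\|P_jz\|^2-\theta_j(z)$. By (1),
$$
c_j\big(c_j-\|Q_j\|\big)\le c_j^2-\|Q_j\|^2\le4\theta_j(z)\|y_j\|^2\le4\theta_j(z)\,c_j .
$$
Hence $c_j-\|Q_j\|\le4\theta_j(z)$, which also holds when $c_j=0$. Sum over $j$, and use $\sum_jc_j=x^Tx$ and Lemma 2:
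$$
x^Tx-\|Q(x)\|_K\le4\Big(\zeta+\frac1\ell\Big)\|z\|^2\le\frac{4\epsilon}5\,x^Tx .
$$
This gives (ii), and the result follows from Theorem 2. ∎

**Corollary 2 (Inapproximability of recovery).** *Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given matrices with $W=K$, finds $x\ne0$ such that*
$$
\|Q(x)\|_K\le(1-\epsilon)\,x^Tx .
$$

*Proof.* Run the algorithm, cut off at its time bound, on the instances of Theorem 3 for $\epsilon/2$. In case (i), it returns $x$ with $\|Q(x)\|_K/x^Tx\le1-\epsilon$. In case (ii), this ratio exceeds $1-\epsilon/2$ for every $x\ne0$. Evaluating the ratio to accuracy $\epsilon/5$ distinguishes the cases. ∎

The corollary is sharp in two senses.

- Take $f(s,w)=\|w\|_K$ in (MQ). The optimal value is $0$, and *every* point of the inner sphere has value at most $\alpha$. Reaching $(1-\epsilon)\alpha$ is NP-hard.
- For a target $w^*\in K$, Lemma 1 gives a unit vector whose image is at $K$-distance $1-\|w^*\|_K$ from $w^*$. By the triangle inequality, improving this distance by $\epsilon$ is NP-hard, however the target is chosen.

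The hidden set here depends only on $N$ and $d$. Membership and linear minimization have closed forms, so all of the difficulty lies in recovery.

## 5 Root-difference minimization with many roots

In this section, we return to the objective of (QR) and allow several roots:
$$
{\rm (QR}_p)\qquad\min\ q(x)=x^TAx-\sum_{l=1}^p\sqrt{x^TB_lx}\quad{\rm s.t.}\quad\alpha\le x^Tx\le\beta,\qquad B_l\succ0 .
$$

**Theorem 4.** *It is NP-hard to find a feasible point of ${\rm (QR}_p)$ whose value is within $1/(32p^2)$ of the optimum. This holds even if $A=I$, $\alpha=1/4$, $\beta=4$, the optimal value is known to be $-1$, and the image of the annulus under $x\mapsto(x^TAx,x^TB_1x,\dots,x^TB_px)$ is a known convex set.*

*Proof.* Take an instance of Theorem 3 with $\epsilon=1/2$. Since $W\subseteq K$, we have $\|A_i\|\le1$. Let $p=2m$, and use the positive definite matrices $(I\pm\frac12A_i)/m^2$ as the $B_l$.

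For feasible $x$, put $\rho=\|x\|$ and $w=Q(x)/\rho^2$, and let $w^{(i)}$ denote the scalar coordinates of $w$. Then
$$
q(x)=\rho^2-2\rho\,\phi(w),\qquad\phi(w)=\frac1{2m}\sum_{i=1}^m\Big(\sqrt{1+w^{(i)}/2}+\sqrt{1-w^{(i)}/2}\Big).
$$
For $|\xi|\le1$ we have $\sqrt{1+\xi}+\sqrt{1-\xi}\le2-\xi^2/4$. Therefore $0\le\phi(w)\le1-\|w\|^2/(32m)$, and
$$
q(x)\ge-\phi(w)^2\ge-1+\frac{\|w\|^2}{32m}. \tag{4}
$$

In case (i), the image of the annulus is a fixed linear image of the convex set $\{(s,w):\alpha\le s\le\beta,\ \|w\|_K\le s\}$. The optimal value is $-1$, attained at $\rho=1$ and $w=0$.

By (4), a point with $q(x)\le-1+1/(32p^2)$ satisfies $\|w\|^2\le1/(4m)$. This can be checked in rational arithmetic. It implies $\|w\|_K\le\sqrt N\|w\|\le1/2$, which is impossible in case (ii). An algorithm that finds such a point in case (i) therefore distinguishes the cases. ∎

In case (i), the hidden objective is
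$$
f(s,w)=s-\frac1m\sum_i\Big(\sqrt{s+w^{(i)}/2}+\sqrt{s-w^{(i)}/2}\Big).
$$
Every radicand is at least $1/8$ on $\Omega$, so the smoothness constant of $f$ is bounded by an absolute constant, as is the diameter of $\Omega$. The Frank-Wolfe method thus solves (HP) with error $O(1/k)$ after $k$ steps. By Theorem 4, unless P = NP, no polynomial-time processing of those steps gives a ${\rm poly}(n)\,k^{-c}$-approximate solution of ${\rm (QR}_p)$ for any fixed $c>0$.

## 6 Recovery when the hidden set is the Euclidean ball

In this section, we show that flat faces of $K$ are not the only source of hardness.

Take $N=1$, so that $K$ is the Euclidean ball. A real linear space of matrices of order $d-1$ whose nonzero members are nonsingular has dimension $O(\log d)$ [1]. A single block can therefore test only logarithmically many variables, which is why Section 4 needs many blocks.

Logarithmically many variables still give a superpolynomial bound. We use the Exponential Time Hypothesis (ETH) through its consequence that 3SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [15].

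**Theorem 5.** *Assume ETH. Given $A_1,\dots,A_m$ and $\epsilon>0$, let $S$ be the input length plus $1/\epsilon$. No algorithm finds $x\ne0$ with $\|Q(x)\|\le\epsilon\,x^Tx$ in time $S^{o(\log S)}$, even if*

*(a) $W$ is the Euclidean unit ball;*

*(b) the smallest eigenvalue of $\sum_i\omega_iA_i$ is simple for every unit vector $\omega\ne e_1$.*

*Proof.* We encode the existence of a $k$-clique in a graph on $[\nu]$, where $2\le k\le\nu$.

*Step 1: a function on the sphere.* Put
$$
\delta=\frac1{4\nu^4},\qquad \xi_a=\frac a{\nu^2},\qquad \psi_a(t)=\frac{\delta^2}{\delta^2+(t-\xi_a)^2}.
$$
For $u\in\mathbb R^{k+1}$, define
$$
F(u)=F_0+\sum_{1\le i<i'\le k}\ \sum_{(a,b)}\psi_a(u_i)\psi_b(u_{i'}),\qquad F_0=\frac12-\binom k2,
$$
where $(a,b)$ runs over ordered pairs of adjacent vertices. The sum has at most $\nu^4/2$ terms.

Call $t$ *near* $a$ if $|t-\xi_a|<1/(2\nu^2)$. A number is near at most one vertex. If $t$ is not near $a$, then $\psi_a(t)\le1/(4\nu^4)$. Terms containing such a factor contribute at most $1/8$ in total. Each pair $i<i'$ has at most one further term, and that term is at most $1$.

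If there is no $k$-clique, some pair has no further term, so $F\le-1/4$ everywhere. If $a_1,\dots,a_k$ is a clique, set $u_i=\xi_{a_i}$ for $i\le k$, and choose $u_{k+1}$ so that $\|u\|=1$. Then $F(u)\ge1/2$, while $F(e_{k+1})<0$. Thus $F$ has a zero on the unit sphere.

*Step 2: an affine matrix pencil.* With $Y$ as in (3), let $T_a(t)=I_2+\delta^{-1}(t-\xi_a)Y$. Its inverse has norm at most $1$ and $(1,1)$ entry $\psi_a(t)$. Hence the inverse of
$$
\begin{pmatrix}T_a(u_i)&-e_1e_1^T\\0&T_b(u_{i'})\end{pmatrix}
$$
has norm at most $2$ and $(1,3)$ entry $\psi_a(u_i)\psi_b(u_{i'})$.

Let $G(u)$ be the direct sum of these matrices over all terms. Then $F=F_0+p_1^TG^{-1}p_2$ for fixed $0$-$1$ vectors $p_1,p_2$. So $F(u)$ is the Schur complement of $G(u)$ in
$$
H(u)=\begin{pmatrix}G(u)&p_2\\-p_1^T&F_0\end{pmatrix}=H_0+\sum_iu_iH_i .
$$
If there is a clique, $H(u)$ is singular at some unit vector. Otherwise block inversion gives $\|H(u)^{-1}\|\le2+4(1+2\nu^4)$ for all $u$.

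*Step 3: homogenization.* Define $\Sigma(z)$ for $z\in\mathbb R^{k+1}$ as in (3), with $Y$ replaced by $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. It is symmetric and traceless, and $\Sigma(z)^2=\|z\|^2I$. Let
$$
D(z)=H_0\otimes\Sigma(z)+\sum_iz_iH_i\otimes I .
$$
For $z\ne0$ and $u=z/\|z\|$, diagonalize $\Sigma(z)$. This shows that $D(z)$ is orthogonally similar to a direct sum of copies of $\|z\|H(u)$ and $-\|z\|H(-u)$, with both occurring.

Use Definition 1 with $N=1$, $P_1=\frac12I$ and $J_1=\mu\widehat D$, where $\mu=\nu^{-O(1)}$ ensures admissibility. If there is a clique, Theorem 1 gives (a). Otherwise the singular values of $J_1(z)$ are at least $\gamma\|P_1z\|$ for a computable $\gamma=\nu^{-O(1)}\le1$. Then (2) yields
$$
\|Q(x)\|\ge\gamma\,c_1(x)\ge\frac\gamma4\,x^Tx .
$$
Recovery with $\epsilon=\gamma/5$ therefore decides whether a clique exists, and $S=\nu^{O(1)}2^{O(k)}$.

*Step 4: simplicity of the eigenvalue.* By Lemma 1, a unit minimizer of $\omega^TQ(x)$ satisfies $Q(x)=-\omega$. Since $\|Q(x)\|\le c_1(x)=1-\frac34\|z\|^2$, it has $z=0$ and $t_1^2=(1-\omega_1)/2$. If $\omega\ne e_1$, then $t_1\neq0$, and $t_1$ determines $y_1$. The minimizer is unique up to sign, which proves (b).

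*Step 5: the time bound.* We use the grouping idea of [16]. Split the $M$ clauses of a 3SAT formula into $k=\lceil\sqrt M\rceil$ groups of at most $k$ clauses. Create a vertex for each group and each assignment to its variables that satisfies it. Join consistent assignments from different groups, and add isolated vertices until $\nu=k8^k$.

A $k$-clique exists exactly when the formula is satisfiable, and $S=2^{O(\sqrt M)}$. A recovery algorithm with running time $S^{o(\log S)}$ would decide 3SAT in time $2^{o(M)}$. ∎

## 7 Conclusion

We have shown that hidden convexity determines the optimal value of (MQ) but need not help in finding a solution. There are quadratic maps whose range is exactly a known ball, and for which it is NP-hard to reach any fixed depth inside that ball. Efficient recovery with many forms must therefore use more than convexity of the range.

Two questions remain open. First, the constant gap of Theorem 3 is measured in the norm of the hidden set, while Theorems 4 and 5 concern inverse-polynomial accuracy. We do not know whether hidden convexity allows polynomial-time recovery to any fixed Euclidean accuracy relative to the diameter of $W$. Second, Theorem 5 allows one direction with a multiple extreme eigenvalue. With no exceptional direction and $n\ge3$, convexity holds for topological reasons (cf. [13]), and our reductions do not determine the complexity of recovery.
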